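\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}

\begin{document}
\begin{frontmatter}

\title{Exactness of parameter-free preconditioning for linear elasticity with sliding boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under periodic boundary conditions, the inverse of the linear elasticity operator is known to be a convex combination of two parameter-free operators. We determine when the same identity holds on a bounded Lipschitz domain with sliding boundary conditions, assuming in dimension $d\ge3$ that the curvature of the boundary is a finite measure. It holds if and only if the domain is convex and its curvature is carried by a set of zero capacity. Thus, it holds on convex polytopes and also on the Baire-typical convex body, which is $C^1$ and strictly convex. On a convex body with Dini continuous normal, no finite combination of parameter-free operators gives the inverse.
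\end{abstract}

\end{frontmatter}

\section{Introduction}

This work concerns the way in which the displacement of an isotropic elastic body, $\Omega\subset\R^d$, depends on its Poisson ratio, $\nu$. After scaling by the shear modulus, the displacement solves
\[
A_\lambda u:=-\dv\big(\varepsilon(u)+\lambda(\dv u)I\big)=f,\qquad \lambda=\frac{\nu}{1-2\nu}\in[0,\infty),
\]
where $\varepsilon(u)$ is the symmetric part of $\nabla u$. Adler, Hu, Li, and Zikatanov \cite{AHLZ} showed that
\begin{equation}\label{e:M}
M_\lambda=\frac{\lambda}{1+\lambda}PA_0^{-1}+\frac{1}{1+\lambda}A_0^{-1}
\end{equation}
preconditions $A_\lambda$ uniformly in $\lambda$. Here, $PA_0^{-1}$ is the solution operator of Stokes' equations. They were led to \eqref{e:M} by the periodic problem, for which $M_\lambda=A_\lambda^{-1}$. In that case, two solves give the displacement for all Poisson ratios at once. We ask which bodies \emph{with a boundary} have this property.

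Smooth clamped bodies and smooth traction-free bodies do not. For these, $A_\lambda$ fails to be Fredholm at $\lambda=-\frac32$ and $\lambda=-\frac12$, respectively \cite{Mikhlin}, whereas \eqref{e:M} is singular only at $\lambda=-1$. Corners and edges of a clamped body enlarge the exceptional set \cite{CCDL}. We therefore consider \emph{sliding} conditions, under which the normal displacement and the tangential traction vanish.

For flat walls, sliding conditions are known to decouple Stokes' equations. This has been exploited on rectangles \cite{KO,PMOI}. Costabel and Dauge \cite{CD} proved the identity $\|\nabla v\|^2=\|\dv v\|^2+\|\curl v\|^2$ for tangential $H^1$ fields on polyhedra, and Csat\'o, Dacorogna, and Sil \cite{CDS} extended it to polytopes in all dimensions. Closest to our question is the work of Zdunek, Neunteufel, and Rachowicz \cite{ZNR}. They show that solenoidal forces generate no pressure in a convex polyhedron with sliding walls, and observe numerically that this fails in an L-shaped one. Exactness of \eqref{e:M} on convex polyhedra follows readily from these results. Together with the classical curvature formula for smooth domains \cite[\S3.1]{G85}, they suggest that flat faces are necessary.

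We show that flat faces are not necessary, and we identify the condition that is. Let $\Omega$ be a bounded Lipschitz domain. If $d\ge3$, suppose that the curvature of its boundary is a finite measure, as it is for convex and for piecewise $C^2$ domains. Then, $M_\lambda=A_\lambda^{-1}$ if and only if (1) $\Omega$ is convex, and (2) the curvature is carried by a set of zero capacity. Most convex bodies, in the sense of Baire category, satisfy (2), although most of them have no faces or edges. Whenever the curvature is a measure, (2) is also equivalent to the Costabel--Dauge identity, and it is necessary for $A_\lambda^{-1}$ to be a finite combination of parameter-free operators of any kind. Finally, among \emph{all} bounded Lipschitz domains, (1) and (2) characterize those in which solenoidal forces generate no pressure.

Section~\ref{sec:notation} fixes the notation and reduces the question to the kernel of a bilinear form. Condition (2) is studied in Section~\ref{sec:polar} and condition (1) in Section~\ref{sec:convex}. The characterization is proved in Section~\ref{sec:main}, where convex bodies, polygons, and discrete problems are also discussed. Section~\ref{sec:end} contains some final remarks.

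\section{Preliminaries and Notation}\label{sec:notation}

Throughout, $\Omega\subset\R^d$, $d\ge2$, is a bounded, connected Lipschitz domain with boundary $\Gamma$ and outer normal $n$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and set
\[
V=\{v\in[H^1(\Omega)]^d: v\cdot n=0\text{ on }\Gamma\},\qquad W=\{v\in V:\dv v=0\}.
\]
Let $Q$ be the space of $L^2(\Omega)$ functions with mean zero. The divergence maps $[H^1_0(\Omega)]^d$ onto $Q$ (see \cite{GR}), so $V=W+[H_0^1(\Omega)]^d$.

Let $a(u,v)=(\varepsilon(u),\varepsilon(v))$, and let $\mathfrak R_0$ be the space of rigid motions that belong to $V$. It is trivial unless $\Omega$ has a continuous rotational symmetry. By Korn's inequality, $a(\cdot,\cdot)$ is an equivalent inner product on $V/\mathfrak R_0$. The operators below are understood on this quotient and its dual. We define
\[
\langle A_\lambda u,v\rangle=a(u,v)+\lambda(\dv u,\dv v),
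\]
let $P$ be the $a$-orthogonal projection onto $W$, and define $M_\lambda$ by \eqref{e:M}. We say that $A_\lambda^{-1}$ has a \emph{finite expansion} if
\[
A_\lambda^{-1}=f_1(\lambda)T_1+\dots+f_J(\lambda)T_J\qquad\forall\lambda\ge0,
\]
for some scalar functions $f_j$ and some operators $T_j$ independent of $\lambda$.

For $H^1$ vector fields, put $\omega(v)=\frac12(\nabla v-\nabla v^\top)$ and
\[
N(u,v)=\int_\Omega\operatorname{tr}(\nabla u\nabla v)-\dv u\,\dv v,\qquad c(u,v)=a(u,v)-(\dv u,\dv v).
\]
Pointwise algebra gives
\begin{align}
c(u,v)&=(\omega(u),\omega(v))+N(u,v),\label{e:c}\\
(\nabla u,\nabla v)&=(\dv u,\dv v)+2(\omega(u),\omega(v))+N(u,v).\label{e:gaffney}
\end{align}
The size of $A_\lambda^{-1}-M_\lambda$ is governed by the kernel
\[
Z=\{u\in V: c(u,v)=0\ \ \forall v\in V\}.
\]

\begin{lemma}\label{l:rank}
For every $\lambda>0$, the rank of $A_\lambda^{-1}-M_\lambda$ equals the codimension of $\dv Z$ in $Q$. If this rank is finite, then $A_\lambda^{-1}$ has a finite expansion. If $A_\lambda^{-1}$ has a finite expansion, then
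\begin{equation}\label{e:gap}
|c(v,v)|\le C\,\|c(v,\cdot)\|_{V'}^2\qquad\forall v\in V.
\end{equation}
\end{lemma}

\begin{proof}
Define the $a$-self-adjoint operator $T$ by $a(Tu,v)=(\dv u,\dv v)$. Modulo $\mathfrak R_0$, we have $\operatorname{Ker}T=W$ and $\operatorname{Ker}(I-T)=Z$. Since $A_\lambda=A_0(I+\lambda T)$, the operator $(A_\lambda^{-1}-M_\lambda)A_0$ vanishes on $W$. On the $a$-orthogonal complement, $W^\perp$, it equals
\[
(I+\lambda T)^{-1}-\frac1{1+\lambda}I=\frac{\lambda}{1+\lambda}(I+\lambda T)^{-1}(I-T).
\]
The first claim follows because $\dv:W^\perp\to Q$ is bijective. If the rank is finite, then $T$ has finite spectrum, and its spectral decomposition gives a finite expansion.

Given a finite expansion, some nontrivial combination of the operators $(I+jT)^{-1}$, $j=1,\dots,J+1$, is zero. A nonzero rational function therefore vanishes on the spectrum of $T$, which must be finite. Hence, $|1-s|\le C(1-s)^2$ on the spectrum. This is \eqref{e:gap}, as $c(u,v)=a((I-T)u,v)$.
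\end{proof}

Two integrations by parts show that $N(u,v)=0$ if $v\in[H^1_0(\Omega)]^d$, so $N$ depends only on traces. Moreover,
\begin{equation}\label{e:module}
N(\chi u,v)=N(u,\chi v)\qquad\forall u,v\in V,\ \ \chi\in C^\infty(\R^d).
\end{equation}
Indeed, the difference of the two sides is the integral of $\dv\big((v\cdot\nabla\chi)u-(u\cdot\nabla\chi)v\big)$, and this field is tangential.

A \emph{chart} is an open cylinder, $O=B'\times(-\ell,\ell)$, in Cartesian coordinates $x=(x',x_d)$, in which $\Omega$ is given by $x_d>h(x')$ for a Lipschitz function $h$ with $\sup|h|<\ell$. We say that $\Gamma$ has \emph{finite curvature} if it is covered by charts in which the distribution $D^2h$ is a finite measure. It has \emph{polar curvature} if, in addition, each of these measures is carried by a polar set. Here, $\R^{d-1}$ is viewed as a hyperplane in $\R^d$, and a set is polar if it has zero Newtonian capacity (logarithmic capacity if $d=2$). The proof of Theorem~\ref{t:polar} shows that the choice of such charts does not matter. Convex domains have finite curvature. Lipschitz polytopes have polar curvature, since $(d-2)$-dimensional planes are polar.

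\section{Gaffney's identity and polar curvature}\label{sec:polar}

On a smooth domain, $-N(v,v)$ is the integral over $\Gamma$ of the second fundamental form evaluated at $v$. On a rough domain, the obvious tangent fields need not belong to $H^1$. We repair this by cutting them off with the potential of the curvature itself.

Fix a chart in which $D^2h$ is a finite measure. After shrinking the chart slightly and multiplying $h$ by a cutoff, we may assume that $h$ has compact support in $\R^{d-1}$. Let $\kappa=|D^2h|$, and let $U$ be the Newtonian potential of $\kappa$ in $\R^d$, so that $-\Delta U=\kappa$. For $d=2$, we use the kernel $\frac1{2\pi}\log(R/|x|)$, with $R$ so large that it is positive on the bounded sets considered. The set $\{U=\infty\}$ is polar, and a measure of finite energy does not charge polar sets \cite{Landkof}. Since the restriction of $\kappa$ to $\{U\le m\}$ has finite energy,
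\begin{equation}\label{e:polar}
\kappa|_{B'}\text{ is carried by a polar set}\iff U=\infty\quad\kappa\text{-a.e. in }B'.
\end{equation}

Let $\rho\ge0$ be an even mollifier supported in the unit ball of $\R^{d-1}$, and let $\rho_t=t^{1-d}\rho(\cdot/t)$. For large $L$, the standard regularized flattening map,
\[
(y,t)\mapsto\big(y,\ \rho_t*h(y)+Lt\big),
\]
is a bi-Lipschitz diffeomorphism of $\{t>0\}$ onto $\{x_d>h(x')\}$. We use $(y,t)$ as coordinates in $\Omega\cap O$ and define
\[
G(y,t)=\rho_t*\nabla h(y),\qquad \theta_m(y,t)=\big(1-U(y,t)/m\big)_+,\qquad m=1,2,\dots
\]
The following properties are proved in Appendix~\ref{apx}.

\begin{lemma}\label{l:chart}
\begin{enumerate}
\item[(i)] We have $\theta_m\nabla G\in L^2(\Omega\cap O)$. As $m\to\infty$, $\theta_m\to1$ pointwise and in $H^1(\Omega\cap O)$.
\item[(ii)] Let $z\in\R^{d-1}$, and let $(y,t)\to(z,0)$ with $|y-z|\le t$. Then, $\theta_m(y,t)\to\theta_m(z,0)$. If $U(z,0)<\infty$, then $G(y,t)$ also has a limit, $g(z)$.
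\item[(iii)] Let $\alpha$ be $\R^{d-1}$-valued and vanish outside a compact subset of $O$. If $v=(\alpha,G\cdot\alpha)$ belongs to $[H^1(\Omega)]^d$, then $v\in V$ and
\begin{equation}\label{e:formula}
N(v,v)=-\lim_{t\to0}\sum_{i,j=1}^{d-1}\int_{\R^{d-1}}\rho_t*\big[\alpha_i\alpha_j(\cdot,t)\big]\;d(\partial_i\partial_jh).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{theorem}\label{t:polar}
Let $\Gamma$ have finite curvature. Then,
\begin{equation}\label{e:identity}
\|\nabla v\|^2=\|\dv v\|^2+2\|\omega(v)\|^2\qquad\forall v\in V
\end{equation}
if and only if $\Gamma$ has polar curvature. Moreover, if $A_\lambda^{-1}$ has a finite expansion, then $\Gamma$ has polar curvature.
\end{theorem}

\begin{proof}
By \eqref{e:gaffney}, the identity \eqref{e:identity} says that $N=0$ on $V$.

\emph{Step 1: polar curvature implies $N=0$.} Let $u\in V$. The truncations $u\min(1,j/|u|)$ lie in $V$ and converge to $u$ in $H^1$, so we may assume that $u$ is bounded. If $\sum\chi_l^2=1$ on $\overline\Omega$, then $N(u,u)=\sum N(\chi_lu,\chi_lu)$ by \eqref{e:module}. Thus, we may also assume that $u=(u',u_d)$ is supported in one chart.

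By Lemma~\ref{l:chart}, the field $v=\theta_m(u',G\cdot u')$ belongs to $V$. It has the same trace as $\theta_mu$, because a tangential trace is determined by its first $d-1$ components. By \eqref{e:polar} and Lemma~\ref{l:chart}(ii), the integrand in \eqref{e:formula} tends to zero $\kappa$-a.e., and it is bounded. Hence, $N(\theta_mu,\theta_mu)=0$. Since $u$ is bounded, $\theta_mu\to u$ in $H^1$, and $N(u,u)=0$.

\emph{Step 2: a family of fields that detects the curvature.} Let $\Pi(G)$ be the orthogonal projection of $\R^d$ onto the hyperplane normal to $(G,-1)$. For $\chi\in C_c^\infty(O)$ and $b\in\R^d$, set
\[
v^b=\chi\,\theta_m\,\Pi(G)b.
\]
This field belongs to $V$ by Lemma~\ref{l:chart}. We claim that $\kappa|_{B'}$ is carried by a polar set if
\begin{equation}\label{e:vanish}
N(v^b,v^b)=0\qquad\text{for all }b,\ \chi,\ m.
\end{equation}
Write $D^2h=K\kappa$, where $K$ is symmetric and $|K|=1$. On $\{U<\infty\}$, let $\xi_b$ consist of the first $d-1$ components of $\Pi(g)b$. Dominated convergence in \eqref{e:formula} gives
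\[
\int_{\{U<m\}}\chi(z,h(z))^2\,\theta_m(z,0)^2\;\xi_b^\top K\xi_b\;d\kappa(z)=0 .
\]
As $\chi$ and $m$ are arbitrary, at $\kappa$-a.e.\ point of $B'\cap\{U<\infty\}$ we have $\xi_b^\top K\xi_b=0$ for all rational $b$. The linear map $b\mapsto\xi_b$ is onto $\R^{d-1}$, so $K=0$ at these points. Therefore, $\kappa(B'\cap\{U<\infty\})=0$, and \eqref{e:polar} proves the claim. In particular, \eqref{e:identity} implies polar curvature.

\emph{Step 3: the bound \eqref{e:gap} implies \eqref{e:vanish}.} We extend all forms sesquilinearly to complex fields. Let $1\le|b|\le2$, $k\ge2$, and $e_k(x)=e^{ikb\cdot x}$. We first show that $e_kv^b$ has the same trace as a field with small curl.

Take a smooth $\eta_k$ that equals $1$ near $\Gamma$, vanishes outside $S_k=\{\operatorname{dist}(x,\Gamma)<1/k\}$, and satisfies $0\le\eta_k\le1$ and $|\nabla\eta_k|\le Ck$. Put
\[
w_k=\chi\theta_m\nabla\big(\eta_ke_k/(ik)\big).
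\]
The gradient in this formula is uniformly bounded and vanishes outside $S_k$. Thus,
\[
\|\omega(w_k)\|\le C\|\nabla(\chi\theta_m)\|_{L^2(\Omega\cap S_k)}\to0,\qquad\text{uniformly in }b.
\]
The trace of $w_k-e_kv^b$ is $\chi\theta_me_k(b\cdot n)n$, which has no tangential part. On a Lipschitz domain, such a field is a limit of test fields in the norm of $H(\curl)$: extend it by zero, localize, translate inward, and mollify. Consequently, there is $\varphi_k\in[C_c^\infty(\Omega)]^d$ such that $v_k=e_kv^b+\varphi_k\in V$ satisfies $\|\omega(v_k)\|\le\|\omega(w_k)\|+1/k$.

Let $F_b\in[H^{-1}(\R^d)]^d$ be the functional $w\mapsto N(v^b,w|_\Omega)$. By \eqref{e:module} and Sobolev extension,
\[
N(v_k,v_k)=N(v^b,v^b),\qquad \|N(v_k,\cdot)\|_{V'}\le C\|e_kF_b\|_{H^{-1}(\R^d)}.
\]
Applying \eqref{e:gap} and \eqref{e:c} to $v_k$, we obtain, uniformly in $b$,
\begin{equation}\label{e:osc}
|N(v^b,v^b)|\le C\|e_kF_b\|^2_{H^{-1}(\R^d)}+o(1),\qquad k\to\infty.
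\end{equation}

We now average over $b$. Since $F_b$ is linear in $b$, there is $\Lambda\in L^1(\R^d)$ with $|\widehat F_b(\xi)|^2\le(1+|\xi|^2)\Lambda(\xi)$ for all $|b|\le2$. Furthermore,
\[
\int_{1\le|b|\le2}\frac{db}{1+|\xi+kb|^2}\le
\begin{cases}
Ck^{-2}\log k,& k/2\le|\xi|\le4k,\\
C(k+|\xi|)^{-2},&\text{otherwise}.
\end{cases}
\]
Integrating \eqref{e:osc} therefore gives
\[
\int_{1\le|b|\le2}|N(v^b,v^b)|\,db\le C\int_{\R^d}\frac{1+|\xi|^2}{(k+|\xi|)^2}\Lambda\,d\xi+C\log k\int_{k/2\le|\xi|\le4k}\Lambda\,d\xi+o(1).
\]
The first term on the right tends to zero by dominated convergence. For $k=2^j$, the second has the form $Cj\Lambda_j$ with $\sum_j\Lambda_j<\infty$, so it tends to zero along a subsequence. The left side does not depend on $k$, and thus it is zero. As $N(v^b,v^b)$ is a quadratic form in $b$, \eqref{e:vanish} follows. Lemma~\ref{l:rank} and Step~2 complete the proof.
\end{proof}

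\section{Bochner's identity and convexity}\label{sec:convex}

The form $N$ vanishes on every Lipschitz polytope, so convexity has to be detected in another way. Let $\mathcal D$ be the domain of the Neumann Laplacian, $\Delta_N$, in $L^2(\Omega)$, and let
\[
Y=\{\phi\in H^2(\Omega):\nabla\phi\in Z\}\subset\mathcal D.
\]
By \eqref{e:c} and \eqref{e:gaffney}, every $\phi\in Y$ satisfies Bochner's identity with no boundary term,
\begin{equation}\label{e:bochner}
(D^2\phi,\nabla v)=(\Delta\phi,\dv v)\qquad\forall v\in V.
\end{equation}
This leads to a gradient estimate of Bakry--\'Emery type. Such estimates are known to force convexity, by results of F.-Y.~Wang for smooth boundaries and of Han for a class of Lipschitz boundaries; see \cite{Han}. We give a direct argument, which applies to all Lipschitz domains and, if $d\ge3$, permits finitely many linear constraints on $\phi$.

\begin{lemma}\label{l:convex}
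Suppose that $Y=\mathcal D$, or that $d\ge3$ and $Y$ has finite codimension in $\mathcal D$. Then, $\Omega$ is convex.
\end{lemma}

\begin{proof}
Assume that $\Omega$ is not convex. We write $E_r$ for the open $r$-neighborhood of a set $E$.

\emph{Step 1: contact segments.} There is a triangle that has two closed sides in $\Omega$ and is not contained in $\overline\Omega$. Otherwise, every triangle with two sides in $\Omega$ would lie in $\overline\Omega$ together with its small translates, and hence in $\operatorname{int}\overline\Omega=\Omega$. Shortening polygonal paths would then show that $\Omega$ is convex.

Sweep this triangle by segments parallel to its third side, starting from the opposite vertex. The first segment not contained in $\Omega$ is a \emph{contact segment}: it meets $\Gamma$, has its endpoints in $\Omega$, and is a limit of segments contained in $\Omega$. If $d\ge3$, small translations of the triangle, normal to its plane, give infinitely many disjoint contact segments.

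Let $j$ be the codimension of $Y$. In either case of the lemma, we can choose $dj+1$ disjoint contact segments, $\Sigma^l$. Choose $r>0$ so small that the balls of radius $4r$ about their endpoints lie in $\Omega$, and that there are $\zeta_l\in C_c^\infty(\R^d)$ with disjoint supports and $\zeta_l=1$ on $\Sigma^l_{4r}$. Let $R_k=(I-k^{-2}\Delta_N)^{-1}$ and consider
\[
F(x)=\sum_ls_l\zeta_l(x)\,x,\qquad \Phi=R_kF.
\]
Requiring the $d$ components of $\Phi$ to lie in $Y$ imposes at most $dj$ linear conditions on the numbers $s_l$. For each $k$, there is thus a solution with $\max_l|s_l|=1$ and with one $s_l$ equal to $1$. Along a sequence $k\to\infty$, the index of this coefficient is fixed. Denote the corresponding segment by $\Sigma$. Then, $F(x)=x$ on $\Sigma_{4r}$, while $F$, $\nabla F$, and $\Phi$ are bounded uniformly in $k$.

\emph{Step 2: a monotone vector field.} For a unit vector $e$, put $f=e\cdot F$ and $u=\nabla(e\cdot\Phi)\in V$. By \eqref{e:bochner},
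\[
k^{-2}(\nabla u,\nabla v)+(u,v)=(\nabla f,v)\qquad\forall v\in V.
\]
Take $v=\psi u/(|u|^2+\delta^2)^{1/2}$ with smooth $\psi\ge0$, and let $\delta\to0$. As in Kato's inequality, we find
\[
k^{-2}(\nabla|u|,\nabla\psi)+(|u|,\psi)\le(|\nabla f|,\psi),
\]
and so $|u|\le R_k|\nabla f|$.

The Neumann heat kernel of a bounded Lipschitz domain is at most $C\max(1,t^{-d/2})e^{-|x-y|^2/(Ct)}$; see \cite[Theorem~3.2.9]{Davies}. We have $R_k=k^2\int_0^\infty e^{-k^2t}e^{t\Delta_N}dt$ and $R_k1=1$, while $|\nabla f|=1$ on $\Sigma_{4r}$. It follows that
\[
|u|\le1+\delta_k\quad\text{in }\Omega\cap\Sigma_{3r},\qquad\delta_k=Ce^{-\gamma k},
\]
where $C$ and $\gamma\in(0,r/2]$ do not depend on $k$ or $e$. Therefore, the field
\[
w=(1+\delta_k)x-\Phi
\]
has positive semidefinite strain, $\varepsilon(w)\ge0$, in $\Omega\cap\Sigma_{3r}$.

The components of $x-\Phi$ are uniformly bounded solutions of $\Delta\psi=k^2\psi$ in $\Omega\cap\Sigma_{4r}$. The mean of such a solution over the boundary of a ball of radius $r$ in this set is its value at the center, multiplied by the mean of $e^{kr\vartheta_1}$ over $|\vartheta|=1$. Hence,
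\begin{equation}\label{e:small}
|w|\le Ce^{-\gamma k}\quad\text{within distance $2r$ of the endpoints of }\Sigma.
\end{equation}

\emph{Step 3: a lower bound for $\dv w$.} In $\Omega\cap\Sigma_{3r}$, the function $q=\dv w\in H^1(\Omega)$ satisfies $q\ge0$ and $(k^2-\Delta)q=k^2d\,\delta_k\ge0$. On $\Gamma\cap\Sigma_{3r}$, the trace of $\varepsilon(w)$ is positive semidefinite and $\partial_n\Phi=0$. Thus, $q\ge n^\top\varepsilon(w)n\ge1$ there.

Fix $x_*\in\Sigma\cap\Gamma$ and $0<\tau<\gamma/4$, and choose a ball $B(y_*,r_*)\subset B(x_*,\tau)\setminus\overline\Omega$. For large $k$, the function
\[
\beta(x)=e^{-2k(|x-y_*|-r_*)}-e^{-2kr}
\]
satisfies $(k^2-\Delta)\beta\le0$ and $\beta\le1$ in $\Omega$. It is negative near $\partial B(x_*,2r)$. The weak maximum principle in $\Omega\cap B(x_*,2r)$ gives $q\ge\beta$, so that
\begin{equation}\label{e:lower}
\dv w\ge e^{-4k\tau}-e^{-2kr}\quad\text{in }\Omega\cap B(x_*,\tau).
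\end{equation}

\emph{Step 4: an upper bound.} Choose a segment $E=[p_1,p_2]\subset\Omega$ that contains a point $z\in B(x_*,\tau)$ and whose endpoints are within distance $r$ of those of $\Sigma$. Write $z=sp_1+(1-s)p_2$. Fix $0<\sigma<r/3$ such that $E_{3\sigma}\subset\Omega$ and $B(z,\sigma)\subset B(x_*,\tau)$. These choices are independent of $k$.

For $|x-z|\le\sigma$ and $|e|=1$, set $p_i'=p_i+(x-z)+\sigma e$. Since $\varepsilon(w)\ge0$ on the convex set $E_{3\sigma}$, the field $w$ is monotone there. By \eqref{e:small},
\[
w(x)\cdot(p_i'-x)\le w(p_i')\cdot(p_i'-x)\le Ce^{-\gamma k},\qquad i=1,2.
\]
Because $s(p_1'-x)+(1-s)(p_2'-x)=\sigma e$, this gives $\sigma|w(x)|\le Ce^{-\gamma k}$. By the divergence theorem, the mean of $\dv w$ over $B(z,\sigma)$ is at most $C\sigma^{-2}e^{-\gamma k}$. Since $4\tau<\gamma<2r$, this contradicts \eqref{e:lower} for large $k$.
\end{proof}

\section{Decoupling and an exact preconditioner}\label{sec:main}

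We now combine the two preceding sections. We say that \emph{solenoidal forces generate no pressure} if, for each $f\in[L^2(\Omega)]^d$ orthogonal to $\nabla H^1(\Omega)$ and to $\mathfrak R_0$, the solution $(u,p)\in W\times Q$ of
\begin{equation}\label{e:stokes}
a(u,v)+(p,\dv v)=(f,v)\qquad\forall v\in V
\end{equation}
has $p=0$.

\begin{theorem}\label{t:main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with sliding boundary conditions. Consider the following statements:
\begin{enumerate}
\item[(a)] $M_\lambda=A_\lambda^{-1}$ for some, or equivalently for every, $\lambda>0$.
\item[(b)] Solenoidal forces generate no pressure.
\item[(c)] $\Omega$ is convex and $\Gamma$ has polar curvature.
\end{enumerate}
Then, (b) and (c) are equivalent, and they imply (a). If $d=2$, or if $\Gamma$ has finite curvature, all three are equivalent. If $d\ge3$ and $\Gamma$ has finite curvature, then $A_\lambda^{-1}-M_\lambda$ is either zero or of infinite rank.
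\end{theorem}

\begin{proof}
\emph{Step 1: (c) is equivalent to $Y=\mathcal D$, and it implies (a).} On a convex domain, $\mathcal D\subset H^2(\Omega)$ by \cite[Theorem~3.2.1.3]{G85}. If (c) holds, then also $N=0$ on $V$ by Theorem~\ref{t:polar}, and \eqref{e:c} gives $Y=\mathcal D$.

Conversely, let $Y=\mathcal D$. Then, $\dv Z\supset\Delta\mathcal D=Q$, which is (a) by Lemma~\ref{l:rank}. By Lemma~\ref{l:convex}, $\Omega$ is convex, so $\Gamma$ has finite curvature. Since \eqref{e:M} is a finite expansion, Theorem~\ref{t:polar} shows that the curvature is polar.

\emph{Step 2: (b) is equivalent to $Y=\mathcal D$.} If $Y=\mathcal D$, take $v=\nabla\phi$ in \eqref{e:stokes}, where $\phi\in\mathcal D$ and $\Delta\phi=p$. Then, $a(u,v)=c(u,v)=0$ and $(f,v)=0$, so $p=0$.

Conversely, assume (b) and let $\phi\in\mathcal D$. Choose $z\in V$ that is $a$-orthogonal to $W$ and has $\dv z=\Delta\phi$. Taking $v=z$ in \eqref{e:stokes} shows that $(f,z)=0$ for every admissible $f$. Thus, $z$ belongs to the closed subspace $\nabla H^1(\Omega)+\mathfrak R_0$. After subtracting an element of $\mathfrak R_0$, the field $z$ is a gradient, and uniqueness for the Neumann problem gives $z=\nabla\phi$. Now, $c(z,\cdot)$ vanishes on $W$ by the choice of $z$, and on $[H_0^1(\Omega)]^d$ by \eqref{e:c}. These two spaces span $V$, so $\phi\in Y$.

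\emph{Step 3: $d\ge3$ and finite curvature.} Suppose that $A_\lambda^{-1}-M_\lambda$ has finite rank for some $\lambda>0$. By Lemma~\ref{l:rank} and Theorem~\ref{t:polar}, the curvature is polar and $N=0$ on $V$. Hence, $Z=\{u\in V:\omega(u)=0\}$. The first de Rham cohomology of a bounded Lipschitz domain is finite dimensional, so $\nabla Y$ has finite codimension in $Z$. As $\dv Z$ has finite codimension in $Q$, so does $\Delta Y$. Since $Y$ contains the constants, it has finite codimension in $\mathcal D$. Lemma~\ref{l:convex} now yields (c), and the rank is zero by Step~1.

\emph{Step 4: $d=2$.} Assume (a), that is, $\dv Z=Q$. By Step~1, it suffices to show that $Z$ consists of gradients. Testing with $[C_c^\infty(\Omega)]^2$ in \eqref{e:c} shows that $\curl u$ is constant for each $u\in Z$. Thus, $Z_0=\{v\in Z:\curl v=0\}$ has codimension at most one in $Z$. Note that $N(v,\cdot)=0$ on $V$ for $v\in Z_0$.

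Suppose that some $u\in Z$ has $\curl u=1$. For $v\in Z_0$ and smooth $\chi$, \eqref{e:c} and \eqref{e:module} give
\[
0=c(u,\chi v)=\frac12\int_\Omega\curl(\chi v)+N(\chi u,v)=\frac12\int_\Gamma\chi\,v\cdot n^\perp .
\]
Hence, $Z_0\subset[H_0^1(\Omega)]^2$. If $p$ and $p^*$ are conjugate harmonic polynomials, then $(\dv v,p)=\pm(\curl v,p^*)=0$ for $v\in Z_0$. This is impossible, because $\dv Z_0$ has codimension at most one in $Q$. Therefore, $Z=Z_0$.

It remains to prove that $\Omega$ is simply connected. If not, $\Gamma$ has two distinct components, $\Gamma_0$ and $\Gamma_1$. Let $\psi\in C^\infty(\R^2)$ equal $x_1$ near $\Gamma_1$ and vanish near the rest of $\Gamma$. The matrix $D^2\psi-(\Delta\psi)I$ is divergence free and vanishes near $\Gamma$, so $c(\nabla\psi,v)=0$ for all $v\in[H^1(\Omega)]^2$. Since $\int_\Omega\Delta\psi=\int_{\Gamma_1}n_1=0$, there is $u\in Z$ with $\dv u=\Delta\psi$. Then,
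\[
\|\varepsilon(u-\nabla\psi)\|^2=c(u-\nabla\psi,u-\nabla\psi)=c(u,u)=0.
\]
As $u-\nabla\psi$ is also curl free, it is a constant vector, $b$. Thus, $b$ is tangent to $\Gamma_0$ and $b+(1,0)$ is tangent to $\Gamma_1$. However, a constant vector tangent to a Lipschitz Jordan curve is zero, because the integral of $(b\cdot x)(b\cdot n)$ over the curve is $\pm|b|^2$ times the enclosed area. This contradiction completes the proof.
\end{proof}

\subsection{Convex bodies}

Condition (c) is satisfied by many domains other than polytopes. In the next statement, convex bodies are identified with their interiors and are given the Hausdorff metric.

\begin{corollary}\label{c:typical}
Under sliding boundary conditions, $M_\lambda=A_\lambda^{-1}$ on all convex bodies in $\R^d$ outside a meager set. In particular, this holds on a dense set of strictly convex bodies of class $C^1$. On a convex body with Dini continuous normal, $A_\lambda^{-1}$ has no finite expansion.
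\end{corollary}

\begin{proof}
Fix a direction for the $x_d$ axis, and a function $\chi(y)=(r-|y-y_0|)_+$ on $\R^{d-1}$. Let $\mathcal O$ be the open set of bodies whose projection contains $\operatorname{supp}\chi$ in its interior. For $\Omega\in\mathcal O$, let $h_\Omega$ be the convex function describing the lower part of the boundary. It depends continuously on $\Omega$, uniformly near $\operatorname{supp}\chi$. Hence, the positive measure $\kappa_\Omega=\chi\Delta h_\Omega$ depends weakly continuously on $\Omega$.

Let $\mathcal O_j$ consist of those $\Omega\in\mathcal O$ for which some open set $E_j\subset\R^d$ satisfies
\[
\operatorname{cap}(E_j)<2^{-j},\qquad\kappa_\Omega(\R^d\setminus E_j)<2^{-j}.
\]
Here, $\operatorname{cap}$ is the $H^1(\R^d)$ capacity, whose null sets are the polar sets. The mass of a closed set is upper semicontinuous under weak convergence, so $\mathcal O_j$ is open. It contains all polytopes in $\mathcal O$, so $\mathcal O\setminus\mathcal O_j$ is nowhere dense. If $\Omega\in\bigcap_j\mathcal O_j$, then $\kappa_\Omega$ is carried by the polar set $\bigcap_i\bigcup_{j\ge i}E_j$.

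Now let the direction range over a countable dense set, and let $r$ and $y_0$ be rational. Since $|D^2h|\le\Delta h$ for convex $h$, every body outside a meager set has polar curvature, and Theorem~\ref{t:main} applies. By Klee's theorem \cite{Klee}, every body outside another meager set is strictly convex and of class $C^1$. Baire's theorem gives the second claim.

Finally, let $h$ be convex, and let $\nabla h$ have a modulus of continuity $\varpi$ with $\int_0\varpi(t)\,dt/t<\infty$. The divergence theorem gives $\kappa(B(z,t))\le\Delta h(B(z,t))\le Ct^{d-2}\varpi(t)$ for $z\in B'$ and small $t$. Thus, $\int_0t^{1-d}\kappa(B(z,t))\,dt<\infty$, which means that $U(z,0)<\infty$. By \eqref{e:polar}, polar curvature would force $D^2h=0$ in every chart. This is impossible at an extreme point of the body, so Theorem~\ref{t:polar} excludes a finite expansion.
\end{proof}

\begin{remark}
The condition number is discontinuous with respect to the domain. On the unit ball, the field $v=(1+|x|^2)b-2(b\cdot x)x$ is tangential and satisfies $\varepsilon(v)=\frac1d(\dv v)I$. Thus, $Tv=dv$ in the notation of Lemma~\ref{l:rank}, and $M_\lambda A_\lambda$ has the eigenvalues $1$ and $(1+d\lambda)/(1+\lambda)$. On every inscribed convex polytope, $M_\lambda A_\lambda=I$. This is a form of Babu\v ska's polygon--circle paradox.
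\end{remark}

\subsection{Polygons and discrete problems}

The alternative between rank zero and infinite rank fails in the plane. On a simply connected polygon, $N=0$ and $Z=\nabla(\mathcal D\cap H^2(\Omega))$. The codimension of $\mathcal D\cap H^2(\Omega)$ in $\mathcal D$ is the number, $j$, of reentrant corners \cite[Chapter~2]{G92}. By Lemma~\ref{l:rank},
\[
\operatorname{rank}\,(A_\lambda^{-1}-M_\lambda)=j\qquad\forall\lambda>0.
\]
At the continuous level, the conjugate gradient method preconditioned by $M_\lambda$ therefore terminates in at most $j+1$ steps. On an L-shaped domain, two steps suffice for every load and every $\lambda$.

We do not claim that the discrete preconditioner, $M_\lambda^h$, of \cite{AHLZ} inverts the discrete elasticity operator. Under condition (c), however, there is no need to invert that operator. Let $u_0$ and $u_\infty$ solve the problem with $\lambda=0$ and the Stokes problem, and let $u_0^h$ and $u_\infty^h$ be their approximations by a conforming, inf-sup stable pair. Since $M_\lambda^hf=(\lambda u_\infty^h+u_0^h)/(1+\lambda)$, Theorem~\ref{t:main} gives
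\[
\|A_\lambda^{-1}f-M_\lambda^hf\|_{H^1}\le\max\big\{\|u_0-u_0^h\|_{H^1},\ \|u_\infty-u_\infty^h\|_{H^1}\big\}\qquad\forall\lambda\ge0.
\]
Thus, a single application of the preconditioner is already a locking-free method.

\section{Concluding Remarks}\label{sec:end}

The two conditions in Theorem~\ref{t:main} have separate roles. Polar curvature removes the boundary term from Gaffney's identity, and convexity ensures that every admissible divergence is attained by a gradient in $V$. Corollary~\ref{c:typical} shows that, for convex bodies, exactness is compatible with a continuous normal but not with a Dini continuous one. One case is not settled here. For $d\ge3$, we do not know whether $M_\lambda$ can be exact on a Lipschitz domain whose curvature is not a measure. Such a domain would be nonconvex and, by Theorem~\ref{t:main}, some solenoidal force would generate a pressure in it.

\setcounter{section}{0}
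\renewcommand{\thesection}{\Alph{section}}
\section{Proof of Lemma~\ref{l:chart}}\label{apx}

\begin{proof}
(i) We have $\nabla_yG=\rho_t*D^2h$ and $\partial_tG=-(y\rho)_t*D^2h$. On the other hand, $-\partial_tU$ is a positive multiple of $\int t\,(|y-z|^2+t^2)^{-d/2}\,d\kappa(z)$. Therefore,
\begin{equation}\label{e:G}
|\nabla G(y,t)|\le Ct^{1-d}\kappa(B(y,t))\le C|\nabla U(y,t)|,\qquad t>0.
\end{equation}
Let $U_\delta$ be a mollification of $U$ in $\R^d$, and test its Poisson equation with the compactly supported function $(\min(U_\delta,m)-\delta)_+$. Letting $\delta\to0$ and using Fatou's lemma, we obtain the usual truncation estimate,
\[
\int_{\{t>0,\ 0<U<m\}}|\nabla U|^2\le m\,\kappa(\R^{d-1}).
\]
Together with \eqref{e:G}, this gives $\theta_m\nabla G\in L^2(\Omega\cap O)$. It also gives $\|\nabla\theta_m\|^2_{L^2(\Omega\cap O)}\le C/m$. Finally, $0\le\theta_m\le1$, and $\theta_m\to1$ pointwise because $U$ is finite for $t>0$.

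(ii) If $U(z,0)=\infty$, then $\theta_m$ vanishes near $(z,0)$, since $U$ is lower semicontinuous. Suppose that $U(z,0)<\infty$. For $|y-z|\le t$ and any $z'\in\R^{d-1}$, we have $|z-z'|\le3|(y,t)-(z',0)|$. Dominated convergence then gives $U(y,t)\to U(z,0)$.

In the same cone, \eqref{e:G} gives $|\nabla G|\le C\psi(t)$, where $\psi(t)=t^{1-d}\kappa(B(z,2t))$. By Fubini's theorem,
\[
\int_0^1\psi(t)\,dt\le C\big(U(z,0)+\kappa(\R^{d-1})\big)<\infty,
\]
so $G(z,t)$ converges as $t\to0$. In addition, $|G(y,t)-G(z,t)|\le Ct\psi(t)\le C\int_t^{2t}\psi\to0$.

(iii) For a.e.\ $y$, the trace of $v$ is the limit of $v(y,t)$ as $t\to0$, and $G(y,t)\to\nabla h(y)$. Thus, $v_d=\nabla h\cdot v'$ on $\Gamma$, that is, $v\in V$.

For fixed $t>0$, let $\Omega^t$ be the smooth domain above the graph of $\rho_t*h+Lt$. Its outer normal is parallel to $(G,-1)$, and $v\cdot(G,-1)=0$. Suppose first that $\alpha$ is smooth. The integrand of $N(v,v)$ is the divergence of $(v\cdot\nabla)v-v\dv v$. Differentiating $v\cdot(G,-1)=0$ along $v$, we find
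\[
\int_{\Omega^t}\operatorname{tr}\big((\nabla v)^2\big)-(\dv v)^2=\int_{\R^{d-1}}\big((v\cdot\nabla)v\big)\cdot(G,-1)\,dy=-\int_{\R^{d-1}}\alpha^\top(\rho_t*D^2h)\,\alpha\,dy,
\]
where the last two integrands are evaluated at $(y,t)$. The equality of the outer terms extends to $\alpha\in H^1$ by density, because $G$ is smooth on $\overline{\Omega^t}$. Moving the even mollifier onto $\alpha_i\alpha_j$ and letting $t\to0$ proves \eqref{e:formula}.
\end{proof}

\end{document}
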